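# Optimal estimation of zero-inflated centile charts up to and across the change point

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a progressive disease with an absorbing state, each centile curve eventually reaches zero. The zero-inflated kernel quantile (ZIKQ) estimator of such a chart is known to be consistent at a fixed age and level when the observations are independent. We determine the minimax rate at each point of the chart on or above the change point where the curves reach zero, and show that ZIKQ attains it. The theory allows delayed entry, arbitrary dependence within a subject and a growing number of visits. The rate improves toward the change point. For twice differentiable models with sparse visits and recorded ages of absorption, root-$n$ estimation is possible exactly when the level is within order $n^{-1/6}$ of that point. We also obtain uniform consistency under continuity alone, the sharp simultaneous rate with an adaptive bandwidth, and limit distributions through the change point. The upper bounds rest on a finite-sample inequality for local polynomial quantile regression that holds down to level zero.

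*Key words and phrases:* Change point, Longitudinal data, Minimax rate, Quantile regression, Zero-inflated data.

## 1. Introduction

Trials in rare diseases often have no placebo arm, so treated patients are compared with an untreated natural history cohort. A reference centile chart makes this comparison specific to age. In diseases such as Duchenne muscular dystrophy, the clinical score falls to zero and stays there. If $S(t)$ is the probability of a positive score at age $t$, the $\tau$th centile curve reaches zero where $\tau=1-S(t)$. This *change point* matters in practice, because patients near it are about to lose function.

Wang, Zhang and Wei (2024) introduced the ZIKQ estimator for this problem. It converts $\tau$ into a level $\tau^*$ among patients with positive scores, and runs local linear quantile regression at an estimate of $\tau^*$. Their main theorem gives consistency at a fixed $(\tau,t)$. It treats all measurements as independent, assumes twice differentiable quantile curves, and takes a consistent estimator of $S$ as given. It provides neither a rate nor a limit distribution.

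The standard theory does not supply these, because $\tau^*$ tends to zero at the change point. Fan, Hu and Truong (1994) treat a fixed level. Guerre and Sabbah (2012) obtain optimal uniform rates for independent data and levels in a compact subset of $(0,1)$. Chernozhukov (2005) and Daouia, Gardes and Girard (2013) give limit theory along sequences of extreme levels, for linear and local constant fits respectively.

Work on other two-part models handles the change point by interpolating over a shrinking range of levels. Ling et al. (2022) do so in a linear model and find a one-sided normal limit there. For a single-index model, Wang and Wang (2025) obtain such a limit with an interpolation range of length $n^{-1/4}$, and a spline rate at fixed levels above the change point. Lyu, Belalia and Hussein (2026) prove pointwise consistency in a copula model. For repeated measurements, the transition from sparse to dense sampling is known for means (Cai and Yuan, 2011) and robust location functions (Kalogridis and Van Aelst, 2023). To our knowledge, no earlier result gives the optimal accuracy as a function of the distance from the change point.

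We find this function. Suppose that $n$ subjects have on the order of $m$ visits each, and that the quantile density of the positive scores has smoothness $\beta$ in age. When the age of absorption is recorded, the pointwise minimax rate is
$$
n^{-1/2}+(\tau^*)^{(\beta+1)/(2\beta+1)}(nm)^{-\beta/(2\beta+1)}.
$$
When absorption is seen only at visits with a fixed spacing, and $S$ has smoothness $\alpha$, the first term becomes $n^{-\alpha/(2\alpha+1)}$. ZIKQ attains both rates without interpolation. We also find the sharp rate for estimating the whole chart at once, and the limit distribution at levels that approach the change point at any speed.

Section 2 describes the model and the estimator. Section 3 states the results, and Section 4 draws their consequences for study design. Section 5 discusses limitations. All proofs are in the Supplementary Materials at the end.

## 2. Methodology

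### 2.1 Statistical model

Let $Y(t)\ge0$ be the score at age $t$, with $Y(t)>0$ exactly when $t<T_0$. The ages of interest are rescaled to $[0,1]$. Put $S(t)=\Pr(T_0>t)$. Let $G(\cdot\mid t)$ and $q(\cdot\mid t)$ be the distribution and quantile functions of $Y(t)$ given $T_0>t$, with $q(0\mid t)=0$. The chart is
$$
Q(\tau\mid t)=q(\tau^*\mid t),\qquad \tau^*=\Big\{1-\frac{1-\tau}{S(t)}\Big\}_+ . \tag{2.1}
$$
We fix any $\bar\tau\in(0,1)$, consider all $\tau\le\bar\tau$, and write $u_1=(1+\bar\tau)/2$.

A chart is used to read off percentile ranks. We therefore measure an estimate $\hat Q$ by the fraction of the population lying between it and the true centile:
$$
\ell(\tau,t)=S(t)\,\big|G\{\hat Q(\tau\mid t)\mid t\}-\tau^*\big|. \tag{2.2}
$$

### 2.2 Estimation from natural history data

Let $(t_k,Y_k)$ be the positive measurements at ages in $[0,1]$, pooled over $n$ subjects. Visits of one subject are at least $1/m$ apart. Write
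$$
N=nm,\qquad N_h=\min(Nh,n).
$$
The number $N_h$ is the effective sample size in a window of radius $h$.

For a level $u\in(0,\bar\tau]$, an age $t$ and a bandwidth $h\in(0,1]$, let $\hat P$ be any minimizer of
$$
\mathcal L(P)=\sum_kK\Big(\frac{t_k-t}{h}\Big)\rho_u\{Y_k-P(t_k)\},\qquad \rho_u(e)=e\{u-1(e<0)\},
$$
over polynomials of degree at most $p$. Set $\hat q_h(u\mid t)=\hat P(t)_+$ and $\hat q_h(0\mid t)=0$. Given an estimator $\hat S$ with values in $[0,1]$, define $\hat\tau^*$ by (2.1), with $\hat\tau^*=0$ if $\hat S(t)=0$, and put
$$
\hat Q(\tau\mid t)=\hat q_h(\hat\tau^*\mid t).
$$
For $p=1$ this is the ZIKQ estimator, with negative values replaced by zero. Both $\tau^*$ and $\hat\tau^*$ are at most $\bar\tau$, and differentiating (2.1) in $S$ gives
$$
|\hat\tau^*-\tau^*|\le|\hat S(t)-S(t)|/(1-\bar\tau). \tag{2.3}
$$

We use two estimators of $S$. In a *dated* study, $T_0$ is recorded if it occurs during follow-up. Then $\hat S$ is the product-limit estimator with delayed entry.

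In an *undated* study, only the scores at visits $1/m$ apart are recorded, up to and including the first zero. The ratio $\pi(s)=S(s)/S(s-1/m)$ is the probability that a visit at age $s$ is positive, given that the preceding visit was. We estimate $\pi$ by piecewise polynomial least squares of degree $\lceil\alpha\rceil-1$, on equal cells of length of order $(x/n)^{1/(2\alpha+1)}$, and clip the fit to $[0,1]$. Then
$$
\hat S(t)=\prod_{j\ge0:\ t-j/m>0}\hat\pi(t-j/m).
$$
This is a smoothed form of the grid product of Wang, Zhang and Wei (2024). In all tuning rules we take $x=1$ for pointwise estimation and $x=\log n$ for simultaneous estimation.

### 2.3 Bandwidth selection

The bandwidth should depend on the level. With the smoothness parameters $\beta,\theta$ of Assumption (B2) below, put
$$
h_x(u)=\Big(\frac{x}{N\check u^{1-2\theta}}\Big)^{1/(2\beta+1)},\qquad \check u=\max(u,n^{-1/2}), \tag{2.4}
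$$
and evaluate this at $u=\hat\tau^*$. For $\beta=2$ and $\theta=0$, the rule is proportional to $\check u^{-1/5}$. The rule of Yu and Jones (1998), used in the original ZIKQ method, behaves like $\{u\log(1/u)\}^{-1/5}$ as $u\to0$, so it has nearly the right shape.

When $\beta$ and $\theta$ are unknown, we apply the method of Lepski (1991) to relative errors. Fix a constant $\lambda$, let $e_h=\{\log n/(N_hu)\}^{1/2}$, and let $\mathcal H$ consist of those $h\in\{1,1/2,1/4,\dots\}$ with $e_h\le1/\lambda$. Select the largest $h\in\mathcal H$ such that
$$
|\hat q_h(u\mid t)-\hat q_{h'}(u\mid t)|\le\lambda e_{h'}\,\hat q_{h'}(u\mid t)\quad\text{for all }h'\in\mathcal H,\ h'\le h. \tag{2.5}
$$
If $u<n^{-1/2}$ or $\mathcal H$ is empty, take $h=1$.

## 3. Asymptotic properties

**Assumptions A (for consistency):**

- **(A1)** The kernel $K\ge0$ has bounded variation, vanishes outside $[-1,1]$, and is bounded away from zero near the origin.
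- **(A2)** Subjects are i.i.d., and visits of one subject are at least $1/m$ apart, where $1\le m\le n^{c_0}$. There is a function $f$ with $0<f_0\le f\le1/f_0$ such that, for all measurable $\phi\ge0$,
$$E\sum_k\phi(t_k,Y_k)=N\int_0^1\!\!\int\phi(s,y)\,G(dy\mid s)f(s)\,ds.$$
- **(A3)** Each $G(\cdot\mid t)$ is continuous, and $q$ is continuous on $[0,u_1]\times[0,1]$.

**Assumptions B (for rates):** The following hold for all $u\in(0,u_1]$ and $t\in[0,1]$.

- **(B1)** The function $q(\cdot\mid t)$ is continuously differentiable, and for a constant $\Gamma>1$,
$$\Gamma^{-1}\le\frac{u\,\partial_uq(u\mid t)}{q(u\mid t)}\le\Gamma,\qquad \sup_sq(u\mid s)\le\Gamma q(u\mid t).$$
- **(B2)** Some polynomial $P$ of degree at most $p$ satisfies $|q(u\mid s)-P(s)|\le Lu^{-\theta}q(u\mid t)|s-t|^\beta$ for all $s\in[0,1]$. Here $L>0$, $0\le\theta\le1$ and $\theta<\beta\le p+1$.

**Assumptions C (for the survival function):** We assume (C1) and one of (C2), (C2′).

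- **(C1)** A subject's schedule consists of an entry age $A\le1$, an exit age $A'$, and planned visits in $[A,A']$, the first at $A$. It is independent of the disease process, and subjects are sampled given $T_0>A$. Planned visits are at least $1/m$ apart, and their intensity on $[0,1]$ lies between $f_1m$ and $m/f_1$, where $f_1>0$. The function $S$ is continuous, $S(0)=1$ and $S(1)\ge s_0>0$.
- **(C2)** The study is dated, and $\Pr(A<s\le A')\ge f_1$ for $s\in(0,1]$.
- **(C2′)** The study is undated, $m$ is fixed, and consecutive visits are exactly $1/m$ apart. Planned visits other than the first have intensity at least $f_1$ on $[0,1]$. On $[-1,1]$, $S$ lies in the Hölder ball of order $\alpha\ge1$ and radius $L$.

Nothing is assumed about dependence within a subject. Condition (C1) implies the intensity formula in (A2). A schedule that fits both designs has $A$ uniform on $(-1,1)$, $A'=A+1$, and a visit every $1/m$.

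Suppose that $\partial_uq$ is bounded above and below. Then (B1) holds. Condition (B2) holds with $\theta=0$ if $\partial_uq$ is uniformly $\beta$-Hölder in age, and with $\theta=1$ if only the curves $q(u\mid\cdot)$ are. Condition (B1) also permits densities that vanish or diverge like a power at zero.

### 3.1 Uniform consistency

**Theorem 1.** *Assume (A). Let the bandwidth $h(u,t)$ be arbitrary and possibly data dependent, with infimum $\underline h$. Suppose that $\sup_{t,\,u\ge\eta}h(u,t)\to0$ for every $\eta>0$. All limits here are in probability.*

*(i) If $N\underline h\to\infty$, and $\hat S(t_n)-S(t_n)\to0$ for nonrandom $t_n\in[0,1]$, then*
$$\sup_{\tau\le\bar\tau}|\hat Q(\tau\mid t_n)-Q(\tau\mid t_n)|\to0.$$

*(ii) If $N\underline h/\log n\to\infty$ and $\sup_t|\hat S(t)-S(t)|\to0$, then*
$$\sup_{t\in[0,1]}\sup_{\tau\le\bar\tau}|\hat Q(\tau\mid t)-Q(\tau\mid t)|\to0.$$

For $m=1$ and kernels satisfying (A1), part (i) strengthens the conclusion of Wang, Zhang and Wei (2024) under the same bandwidth conditions. It needs no derivatives and no conditional density.

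### 3.2 A finite-sample bound at all levels

Define the relative approximation error and the noise level by
$$
b_h(u,t)=\min_{\deg P\le p}\ \sup_{s\in[0,1],\,|s-t|\le h}\frac{|q(u\mid s)-P(s)|}{q(u\mid t)},\qquad \sigma_h(w,x)=\sqrt{\frac{wx}{N_h}}+\frac{x}{N_h}.
$$

**Theorem 2.** *Assume (A) and (B1), and let $n\ge3$. The following hold with a constant $C$ depending only on $p,K,f_0,c_0,\Gamma,\bar\tau$.*

*(i) Fix $t_0\in[0,1]$, $h_0,w\in(0,1]$ and $x\ge1$. With probability at least $1-2e^{-x}$,*
$$
|G\{\hat q_h(u\mid t)\mid t\}-u|\le C\{ub_h(u,t)+\sigma_h(w,x)\}
$$
*for all $|t-t_0|\le h_0$, $h\in[h_0/2,h_0]$ and $0<u\le\min(w,\bar\tau)$.*

*(ii) With probability at least $1-1/n$,*
$$
|G\{\hat q_h(u\mid t)\mid t\}-u|\le C\{ub_h(u,t)+\sigma_h(u,\log n)\}
$$
*for all $t\in[0,1]$, $h\in(0,1]$ and $u\in(0,\bar\tau]$.*

There is no lower limit on $u$, and the bound shrinks with $u$. Since it is simultaneous, it can be evaluated at a random level and bandwidth. With (2.3), it bounds $\ell$ for any $\hat S$, whether computed from the same cohort or from external data.

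### 3.3 Minimax rates

Let $\epsilon_x=n^{-1/2}$ under (C2), and $\epsilon_x=(x/n)^{\alpha/(2\alpha+1)}$ under (C2′). Define
$$
r_x(u)=\epsilon_x+\sqrt{\frac{ux}{n}}+\varrho_x(u),\qquad \varrho_x(u)=\Big\{u^{\beta+1-\theta}\Big(\frac xN\Big)^\beta\Big\}^{1/(2\beta+1)}. \tag{3.1}
$$
For each $n$, fix a law for the schedule. Let $\mathcal P$ be the class of disease processes for which (A)–(C) hold with given constants, taking $f_0=f_1s_0$.

The lower bound is local in the level. Fix $t_0\in(0,1)$ and $J=[t_0/2,t_0]$. Fix a survival function $S_0$ allowed by (C), with Hölder radius $L/2$ under (C2′), whose density is bounded away from zero on a neighborhood of $J$. For any sequence $u_n\ge0$, put $\tau_n(t)=1-(1-u_n)S_0(t)$, and suppose that $\tau_n(t_0)\le\bar\tau$. Let $\mathcal P_x$ consist of the members of $\mathcal P$ for which $|\tau^*-u_n|\le\epsilon_x$ at every point $(\tau_n(t),t)$ with $t\in J$.

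**Theorem 3.** *Assume (A)–(C).*

*(i) With bandwidth $h_1$,*
$$\ell(\tau,t)=O_p\{r_1(\tau^*)\},$$
*where the stochastic bound is uniform over $\mathcal P$ and over the choice of $t\in[0,1]$ and $\tau\le\bar\tau$.*

*(ii) With bandwidth $h_{\log n}$, or with rule (2.5), uniformly over $\mathcal P$,*
$$\sup_{t\in[0,1],\ \tau\le\bar\tau}\frac{\ell(\tau,t)}{r_{\log n}(\tau^*)}=O_p(1).$$
*In (2.5), $\lambda$ may be any constant above a threshold that does not depend on $\beta,\theta,L$.*

*(iii) Neither rate can be improved at any level. There is $c>0$ such that, for all large $n$ and every estimator of the chart,*
$$
\sup_{\mathcal P_1}\Pr\{\ell(\tau_n(t_0),t_0)\ge c\,r_1(u_n)\}\ge c,\qquad
\sup_{\mathcal P_{\log n}}\Pr\Big\{\sup_{t\in J}\ell(\tau_n(t),t)\ge c\,r_{\log n}(u_n)\Big\}\ge c.
$$

If $\partial_uq$ is bounded above and below, small values of $\ell$ and $|\hat Q-Q|$ are comparable. The distributions used for (iii) have $\partial_uq$ close to one. Theorem 3 therefore also gives the minimax rates on the scale of the score.

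The middle term of (3.1) matters only for simultaneous estimation with dense visits. An analogous logarithmic term for mean functions appears in Chang and Hu (2026).

### 3.4 Limit distributions

Consider a dated study with a fixed distribution and fixed $m$. Let $\gamma(s)$ be the probability that a sampled subject is at risk at age $s$. Put $\Lambda=-\log S$ and $\sigma_S^2=S(t)^2\int_0^t\gamma^{-1}d\Lambda$.

**Theorem 4.** *Assume (A), (C1) and (C2). Let $p=1$, and let $K$ be an absolutely continuous symmetric density. Suppose that $\partial_uq$ is positive, and that it and its first two age derivatives are continuous on $[0,u_1]\times[0,1]$. Fix a continuity point $t\in(0,1)$ of $f$ with $S(t)<1$. Use $h=\kappa\{N\max(\hat\tau^*,n^{-1/2})\}^{-1/5}$ with $\kappa>0$. Let $\tau_n\le\bar\tau$ satisfy*
$$\sqrt n\{\tau_n-1+S(t)\}\to z\in[-\infty,\infty].$$

*(i) If $z<\infty$, then, with $Z\sim\mathcal N(0,\sigma_S^2)$,*
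$$\sqrt n\,\hat Q(\tau_n\mid t)\ \xrightarrow{d}\ \frac{\partial_uq(0\mid t)}{S(t)}(z+Z)_+ .$$

*(ii) If $z=\infty$, write $u_n=\tau_n^*$ and $h_n=\kappa(Nu_n)^{-1/5}$. Then*
$$
\frac1{s_n}\Big\{\hat Q(\tau_n\mid t)-Q(\tau_n\mid t)-\frac{h_n^2}{2}\,\partial_t^2q(u_n\mid t)\int y^2K(y)\,dy\Big\}\ \xrightarrow{d}\ \mathcal N(0,1),
$$
*where*
$$
s_n^2=\{\partial_uq(u_n\mid t)\}^2\Big\{\frac{(1-u_n)^2\sigma_S^2}{nS(t)^2}+\frac{u_n(1-u_n)\int K^2}{Nh_nf(t)}\Big\}.
$$

Every sequence of levels has a subsequence covered by this theorem. The case $z=0$ gives the type of limit found by Ling et al. (2022) and Wang and Wang (2025), here without interpolation. In part (ii), the survival term dominates when $u_n\ll n^{-1/6}$ and the smoothing term dominates when $u_n\gg n^{-1/6}$.

## 4. Consequences for rare disease studies

### 4.1 Where the chart is most accurate

By Theorem 3, a dated study permits root-$n$ estimation at a point if and only if
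$$
\tau^*=O(w_n),\qquad w_n=(m^\beta n^{-1/2})^{1/(\beta+1-\theta)}.
$$
For $\beta=2$ and bounded $m$, the width $w_n$ has order $n^{-1/6}$ when $\theta=0$ and $n^{-1/4}$ when $\theta=1$. Both far exceed the uncertainty $n^{-1/2}$ in the change point itself.

More visits widen this region. It covers the chart once $m$ reaches order $n^{1/(2\beta)}$, which is the dense-sampling threshold of Cai and Yuan (2011). For a centile chart, that transition thus starts at the absorbing state and moves upward through the levels.

### 4.2 What should be recorded

In an undated study with fixed spacing, no point on or above the change point can be estimated at the root-$n$ rate. If $\alpha\le\beta$, the error in $S$ determines the rate at all these points. Recording the age at which function is lost improves the optimal rate at the change point from $n^{-\alpha/(2\alpha+1)}$ to $n^{-1/2}$.

## 5. Discussion

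The vanishing of the calibrated level makes estimation easier, and the uninterpolated ZIKQ estimator realizes the full gain in rate.

Some questions remain open. We have not treated levels tending to one, informative dropout, or undated studies with irregular spacing. Theorems 1 and 2 do apply with any $\hat S$ whenever their assumptions hold. The lower bounds concern a model with no regularity on individual trajectories, and additional structure such as exact rank preservation might allow faster rates. The constants, including the threshold for $\lambda$, have not been optimized or calibrated numerically.

## Supplementary Materials

The letters $c,C$ denote positive constants that may change from line to line. Put $U_k=G(Y_k\mid t_k)$. Almost surely $Y_k=q(U_k\mid t_k)$, and the points $(t_k,U_k)$ have intensity $Nf(s)\,ds\,du$. For intervals $I,V\subset[0,1]$, define
$$
D(I,V)=\#\{k:t_k\in I,\ U_k\in V\}-N|V|\int_If .
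$$
We first bound these rectangle counts, and then show that they control the polynomial fit.

### S1. Two lemmas on local fitting

**Lemma 1.** *Let $W_0,V_0\subset[0,1]$ be intervals with $|W_0|\le4h$ and $|V_0|\le w$. For $x\ge1$, with probability at least $1-e^{-x}$,*
$$\sup_{I\subset W_0,\,V\subset V_0}|D(I,V)|\le CNh\,\sigma_h(w,x).$$

*Proof.* Let $X$ count one subject's points in $W_0\times V_0$. Then $X\le B:=1+4mh\le5Nh/N_h$, so
$$nEX^2\le nB\,EX\le C(Nh)^2w/N_h.$$
On $W_0\times V_0$, define $\mu(\cdot)=E[X\cdot\#\{\text{the subject's points in }\cdot\}]$. This measure is absolutely continuous and has mass $EX^2$. The squared $L_2$ norm of the count of a set is at most the $\mu$-measure of that set.

Cut each side into $\lceil4/\varepsilon^2\rceil$ intervals of equal marginal $\mu$-measure. Every rectangle lies between two grid rectangles whose difference is contained in four strips. Hence the rectangle counts are covered by $(C/\varepsilon)^8$ brackets of $L_2$ size $\varepsilon\|X\|_2$.

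The expected supremum of an empirical process is at most a constant times its bracketing integral up to the norm of the envelope (van der Vaart, 1998, Corollary 19.35). Thus $E\sup|D|\le C(nEX^2)^{1/2}$. By the inequality of Bousquet (2002), with probability at least $1-e^{-x}$,
$$\sup|D|\le2E\sup|D|+(2xnEX^2)^{1/2}+CBx.$$
Substituting the bounds on $B$ and $nEX^2$ finishes the proof. ∎

Now fix $t$ and $h$. Let $W=[t-h,t+h]\cap[0,1]$, and let $\|\cdot\|$ be the supremum norm on $W$. Write $\tilde K(s)=K\{(s-t)/h\}$, $K_k=\tilde K(t_k)$, and
$$d(w)=(Nh)^{-1}\sup_{I\subset W,\,V\subset[0,w]}|D(I,V)|.$$
We use two elementary facts. First, if the supremum norm and total variation of $\varphi$ on $W$ are at most $r$, summation by parts gives
$$
\Big|\sum_{t_k\in W}\varphi(t_k)1(U_k\in V)-N|V|\int_W\varphi f\Big|\le Cr\sup_{I\subset W}|D(I,V)|. \tag{S.1}
$$

Second, let $R$ be a polynomial of degree at most $p$. Then $\tilde KR$ has variation at most $C\|R\|$, and there is an interval $I\subset W$ on which $R$ keeps one sign and
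$$
|I|\ge ch,\qquad \tilde K\ge c,\qquad |R|\ge c\|R\|. \tag{S.2}
$$
Indeed, $\tilde K\ge c$ on a subinterval of $W$ of length at least $ch$. The supremum of $|R|$ there is comparable to $\|R\|$, and Markov's polynomial inequality gives $\|R'\|\le C\|R\|/h$.

**Lemma 2.** *There is $C_1\ge1$, depending only on $p,K,f_0$, such that every minimizer $\hat P$ at level $u$ has the following properties.*

*(a) If $d(1)\le1/C_1$ and $C_1\{u+d(v)\}\le v\le u_1$, then $\|\hat P\|\le C_1\|q(v\mid\cdot)\|$.*

*(b) Let $0<v<u$, $u+v\le u_1$ and $C_1\{d(u+v)+ud(1)\}\le v$. Suppose that a polynomial $P_0$ of degree at most $p$ satisfies $q(u-v\mid\cdot)\le P_0\le q(u+v\mid\cdot)$ on $W$. Then*
$$\|\hat P-P_0\|\le C_1\omega,\qquad \omega=\|q(u+v\mid\cdot)-q(u-v\mid\cdot)\|.$$

*Proof.* (a) Let $r=\|\hat P\|$ and $\bar q=\|q(v\mid\cdot)\|$. Since $Y_k>0$,
$$
0\ge\mathcal L(\hat P)-\mathcal L(0)=\sum_kK_k\{\hat P(t_k)-Y_k\}_+-u\sum_kK_k\hat P(t_k). \tag{S.3}
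$$
In particular $\sum_kK_k\hat P(t_k)\ge0$, so $\int_W\tilde K\hat Pf\ge-Crh\,d(1)$ by (S.1). By (S.2), $\int_W\tilde K|\hat P|f\ge crh$. Adding these gives $\int_W\tilde K\hat P_+f\ge crh$ when $C_1$ is large.

If $t_k\in W$ and $U_k\le v$, then $Y_k\le\bar q$. Apply (S.1) with $\varphi=\tilde K(\hat P-\bar q)_+$ and $V=[0,v]$. The first sum in (S.3) is then at least $Nh\{v(cr-C\bar q)-Cr\,d(v)\}$. The term subtracted from it is at most $CNhur$. Therefore
$$v(cr-C\bar q)\le Cr\{d(v)+u\}\le Crv/C_1.$$
For large $C_1$ this gives $r\le C_1\bar q$.

(b) We use the identity of Knight (1998):
$$
\rho_u(e-a)-\rho_u(e)=a\{1(e\le0)-u\}+H(e,a),\qquad H(e,a)=\int_0^a\{1(e\le y)-1(e\le0)\}\,dy.
$$
Here $0\le H\le|a|$. Also $H=|a|-|e|$ if $e$ lies strictly between $0$ and $a$, and $H=0$ if $e$ lies outside the closed interval between them.

Put $e_k=Y_k-q(u\mid t_k)$, $a_k=P_0(t_k)-q(u\mid t_k)$, $R=\hat P-P_0$ and $r=\|R\|$. Since $\mathcal L(\hat P)\le\mathcal L(P_0)$,
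$$
\sum_kK_kH\{e_k,a_k+R(t_k)\}\le\sum_kK_kH(e_k,a_k)+\Big|\sum_kK_kR(t_k)\{1(U_k\le u)-u\}\Big|. \tag{S.4}
$$
For $t_k\in W$ we have $|a_k|\le\omega$, and $H(e_k,a_k)=0$ unless $|U_k-u|\le v$. The first term on the right is thus at most $CNhv\omega$. By (S.1), the second is at most $CNhr\{d(u)+ud(1)\}\le CNhrv/C_1$.

Take $I$ and $c$ from (S.2). If $cr<4\omega$, we are done. Otherwise, consider the points with $t_k\in I$ and $U_k\in(u,u+v)$ if $R>0$ on $I$, or $U_k\in(u-v,u)$ if $R<0$ on $I$. For each of them, $H\{e_k,a_k+R(t_k)\}\ge cr-2\omega\ge cr/2$. Their number is at least $Nh\{cf_0v-d(u+v)\}\ge cf_0Nhv/2$ when $C_1$ is large. So (S.4) gives $c'r\le C\omega+Cr/C_1$ for a constant $c'>0$, and the claim follows. ∎

### S2. Proof of Theorem 1

We first show that $d(1)\to0$ in probability, uniformly over the windows used. Apply Lemma 1 with $w=1$ and $x=\varepsilon^2N_h$ to the windows centered at $t_n$ with dyadic radius $h\ge M/N$. The total failure probability is at most
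$$\sum_{j\ge0}e^{-\varepsilon^22^jM}+C(\log n)e^{-\varepsilon^2n}.$$
This vanishes as $n\to\infty$ and then $M\to\infty$. Rounding $h$ up to a dyadic number costs at most a factor two, so outside the failure event $d(1)\le C\varepsilon$ for all $h\ge M/N$. For (ii), restrict to $h\ge M(\log n)/N$, and take a further union bound over intervals of radius $2h$ centered on a grid of mesh $h$.

Fix a small $\eta>0$. For $u\le\eta$, Lemma 2(a) with $v=2C_1\eta$ places both $\hat q_h(u\mid t)$ and $q(u\mid t)$ in $[0,C_1\sup_sq(v\mid s)]$, with probability tending to one. By (A3), this interval shrinks to zero with $\eta$.

For $u\in[\eta,\bar\tau]$, fix $0<v<\min(\eta,u_1-\bar\tau)$. The function $q$ is uniformly continuous, and it is strictly increasing in $u$ because $G$ is continuous. By compactness, the constant $P_0=q(u\mid t)$ satisfies the band condition of Lemma 2(b) for all small $h$, uniformly in $u$ and $t$. The resulting bound $C_1\omega$ tends to zero with $v$.

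Thus $\hat q_h-q\to0$ uniformly over the required range. Inequality (2.3) and the uniform continuity of $q$ complete the proof. ∎

### S3. Proof of Theorem 2

(i) Put $\sigma=\sigma_{h_0}(w,x)$, which is at most $\sigma_h(w,x)$. The error is at most one, so we may assume that $\sigma$ is below a small constant. For a large constant $C_2$, set $w'=\min\{1,2C_1\max(w,C_2\sigma)\}$.

Apply Lemma 1 on $[t_0-2h_0,t_0+2h_0]\cap[0,1]$, once with $V_0=[0,w']$ and once with $V_0=[0,1]$. Since $x/N_{h_0}\le\sigma$, with probability at least $1-2e^{-x}$ all the stated $t,h,u$ satisfy
$$d(w')\le C\sqrt{C_2}\,\sigma,\qquad ud(1)\le C\sigma,\qquad d(1)\le C\sqrt\sigma\le1/C_1.$$
Here $C$ does not depend on $C_2$. For large $C_2$, therefore,
$$
C_1\{d(w')+ud(1)\}\le C_2\sigma. \tag{S.5}
$$
Let $v=C_2\{ub_h(u,t)+\sigma\}$, and let $\eta$ be a small constant. We show that the error is at most $Cv$.

*Case 1: $v\le\eta u$.* By (B1),
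$$
\partial_uq(y\mid s)\asymp q(u\mid t)/u\quad\text{for }u/2\le y\le\min(2u,u_1),\ s\in[0,1]. \tag{S.6}
$$
Hence $|q(u\pm v\mid s)-q(u\mid s)|\asymp vq(u\mid t)/u$. The polynomial attaining $b_h(u,t)$ is within $vq(u\mid t)/(C_2u)$ of $q(u\mid\cdot)$. For large $C_2$ it lies in the band of Lemma 2(b). Since $u+v\le w'$, (S.5) supplies the other hypothesis. We obtain
$$
\|\hat P-q(u\mid\cdot)\|\le Cv\,q(u\mid t)/u. \tag{S.7}
$$
For small $\eta$, (S.6) now places $\hat P(t)$ between $q(u-C'v\mid t)$ and $q(u+C'v\mid t)$, for a constant $C'$. This proves the bound.

*Case 2: $v>\eta u$.* Put $v'=2C_1\max(u,C_2\sigma)\le2C_1v/\eta$ and $C_3=(C_1\Gamma)^\Gamma$. If $C_3v'>u_1$, the bound is trivial. Otherwise $v'\le w'$, and (S.5) gives $C_1\{u+d(v')\}\le v'$. By Lemma 2(a) and (B1),
$$\hat q_h(u\mid t)\le C_1\Gamma q(v'\mid t)\le q(C_3v'\mid t).$$
So $G\{\hat q_h(u\mid t)\mid t\}$ and $u$ both lie in $[0,C_3v']$, which again proves the bound.

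(ii) The claim is trivial for $h<1/N$. Apply (i) with dyadic $h_0,w\in[1/(2N),1]$, with $t_0$ on a grid of mesh $h_0$, and with $x$ a large multiple of $\log n$. There are at most $CN\log N$ choices, so the total failure probability is at most $1/n$. For each $u$, choose $w$ with $u\le w\le\max(2u,1/N)$, and use $\sigma_h(1/N,x)\le2x/N_h$. ∎

### S4. Estimation of the survival function

**Lemma 3.** *Assume (C). Uniformly over $\mathcal P$, $\hat S(t)-S(t)=O_p(\epsilon_1)$ with pointwise tuning, uniformly in the choice of $t$, and $\sup_t|\hat S(t)-S(t)|=O_p(\epsilon_{\log n})$ with simultaneous tuning. In the setting of Theorem 4,*
$$\hat S(t)-S(t)=n^{-1}\sum_{i=1}^n\phi_i+o_p(n^{-1/2}),$$
*where the $\phi_i$ are i.i.d. functions of the subjects' records, with mean zero and variance $\sigma_S^2$.*

*Proof.* Under (C2), let $\mathcal R(s)$ count the subjects with $A<s\le\min(T_0,A')$. Then $\gamma(s)=E\mathcal R(s)/n\ge f_1s_0$. Since $\mathcal R/n$ is a difference of two empirical distribution functions, $\sup|\mathcal R/n-\gamma|=O_p(n^{-1/2})$ uniformly over $\mathcal P$.

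The number of observed events minus $\int\mathcal R\,d\Lambda$ is a martingale $\mathcal M=\sum_i\mathcal M_i$, with predictable variation $\int\mathcal R\,d\Lambda$. When $\mathcal R>0$ on $(0,1]$,
$$
\frac{\hat S(t)}{S(t)}-1=-\int_0^t\frac{\hat S(s-)}{S(s)\mathcal R(s)}\,d\mathcal M(s)
$$
(Andersen et al., 1993, Sections III.3 and IV.3). This integral has predictable variation $O_p(1/n)$, so Lenglart's inequality gives the uniform rate. Replacing the integrand by $1/\{n\gamma(s)\}$ leaves a remainder with predictable variation $o_p(1/n)$. This gives the expansion, with $\phi_i=-S(t)\int_0^t\gamma^{-1}d\mathcal M_i$.

Under (C2′), $\pi$ is $\alpha$-Hölder because $S\ge s_0$. Visits that follow a positive visit have intensity bounded above and below. Each subject contributes at most one to a cell of length $h<1/m$. By Bernstein's inequality, the Gram matrix of the monomials rescaled to that cell has eigenvalues of order $nh$, except with probability $Ce^{-cnh}$.

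Given the ages in the cell, the responses are independent Bernoulli variables with means given by $\pi$. Taylor's theorem and Hoeffding's inequality bound the error on the cell by $C\{h^\alpha+(y/nh)^{1/2}\}$, except with probability $Ce^{-y}$. Take $y$ constant for the pointwise bound. For the uniform bound, take $y=C\log n$ and a union over cells. Finally, $S(t)=\prod_j\pi(t-j/m)$ has at most $m+1$ factors, all in $[0,1]$. The error of the product is thus at most the sum of their errors. ∎

### S5. Proof of Theorem 3

Write $\Psi_x(u)=(ux/n)^{1/2}+\varrho_x(u)$ for $x\in\{1,\log n\}$. This function is increasing, and $\Psi_x(2u)\le2\Psi_x(u)$. Since $\theta<\beta$, for large $n$ and $u\ge n^{-1/2}$,
$$
\frac{\Psi_x(u)}u=\sqrt{\frac x{nu}}+\{u^{-\beta-\theta}(x/N)^\beta\}^{1/(2\beta+1)}\le n^{-c}. \tag{S.8}
$$
It follows that
$$
\Psi_x(u+e)\le2\Psi_x(u)+2e\qquad(u\ge0,\ e\ge n^{-1/2}). \tag{S.9}
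$$
For $h=h_x(u)$, we have $\check u^{1-\theta}h^\beta=\{\check ux/(Nh)\}^{1/2}=\varrho_x(\check u)$. Hence $x/N_h\le\Psi_x(\check u)^2/\check u\le\Psi_x(\check u)$. With (B2), this gives
$$
ub_h(u,t)+\sigma_h(u,x)\le C\Psi_x(\check u). \tag{S.10}
$$

**Part (i).** By Lemma 3 and (2.3), $|\hat\tau^*-\tau^*|\le M\epsilon_1$ with probability close to one when $M$ is large. We work on this event.

If $\tau^*\ge2M\epsilon_1$, then $\hat\tau^*$ and $h_1(\hat\tau^*)$ are within a factor two of $\tau^*$ and $h_1(\tau^*)$. Apply Theorem 2(i) with $x=M$, $w=\min(1,2\tau^*)$ and two values of $h_0$. By (S.10), $\ell\le C_Mr_1(\tau^*)$, except with probability $4e^{-M}$.

Otherwise $\max(\hat\tau^*,n^{-1/2})\le3M\epsilon_1$. By Theorem 2(ii), (S.10) and (S.8), the smoothing error is at most $C(\log n)\Psi_1(3M\epsilon_1)=o(\epsilon_1)$.

**Part (ii).** For $h_{\log n}$, Theorem 2(ii) and (S.10) bound the smoothing error by $C\Psi_{\log n}(\check u)$ at $u=\hat\tau^*$, simultaneously over the chart. Apply (S.9) with $e=n^{-1/2}+|\hat\tau^*-\tau^*|$, and then Lemma 3.

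It remains to prove the same smoothing bound for rule (2.5), on the event of Theorem 2(ii). If $u<n^{-1/2}$, then $h=1$ and $b_1\le\Gamma$, so the error is $O(n^{-1/2})$, which suffices.

For $u\ge n^{-1/2}$, let $h^\circ$ be the largest dyadic number not exceeding $\max(1,L)^{-1/\beta}h_{\log n}(u)$. Then $ue_{h^\circ}\le C\Psi_{\log n}(u)$, so $h^\circ\in\mathcal H$ for large $n$ by (S.8). For $h\in\mathcal H$ with $h\le h^\circ$, we have $b_h\le e_h\le1/\lambda$. If $\lambda$ is large, Theorem 2(ii) and (S.6) give
$$|\hat q_h(u\mid t)/q(u\mid t)-1|\le C'e_h\le1/2,$$
where $C'$ does not depend on $\beta,\theta,L,\lambda$.

Since $e_h$ is nonincreasing in $h$, the bandwidth $h^\circ$ satisfies (2.5) whenever $\lambda\ge4C'$. The selected bandwidth is therefore at least $h^\circ$. Taking $h'=h^\circ$ in (2.5) bounds its relative error by $Ce_{h^\circ}=o(1)$. By (S.6), its error in level is at most $Cue_{h^\circ}\le C\Psi_{\log n}(u)$.

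**Part (iii).** We use the following testing bound. If laws $\mathbb P_0,\dots,\mathbb P_M$ satisfy $\mathrm{KL}(\mathbb P_j,\mathbb P_0)\le\log\{\max(M,2)\}/10$ for all $j$, then every test among them has maximal error probability at least an absolute positive constant (Tsybakov, 2009, Sections 2.4 and 2.6). It thus suffices to construct such laws so that no estimate is accurate under two of them.

Sampling given $T_0>A$ multiplies a Kullback–Leibler divergence by at most $1/s_0$, by the chain rule. We may therefore compute divergences before truncation, with the schedule and $1(T_0>A)$ included in the record.

Let $\psi$ be smooth and supported in $[-1,1]$, with $0\le\psi\le1=\psi(0)$. Put $\psi_j(s)=\psi\{(s-t^{(j)})/h\}$, where the centers $t^{(j)}$ lie in $J$, $t^{(1)}=t_0$, and the cells $I_j=[t^{(j)}-h,t^{(j)}+h]$ are disjoint. Unless stated otherwise, we use one cell when $x=1$ and $M\asymp1/h$ cells when $x=\log n$. In the latter case $h$ will be polynomially small, so $\log M\ge c\log n$. Below, $c_*>0$ is a sufficiently small constant.

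*The term $\epsilon_x$.* Let $Y(s)=U1(T_0>s)$, with $U$ uniform on $(0,1)$ and independent of $T_0$. Under $\mathbb P_0$ use $S_0$, and under $\mathbb P_j$ use $S_j=S_0+c_*\epsilon_x\psi_j$.

In a dated study, take one cell of small fixed radius for both values of $x$. The density of $T_0$ changes by $O(c_*n^{-1/2})$ on a set where it is bounded below. The divergence for the sample is at most $Cc_*^2$.

In an undated study, take $h=(x/n)^{1/(2\alpha+1)}$. Since $\alpha\ge1$, $S_j$ is monotone, and it lies in the Hölder ball. Given the schedule, the record depends on $T_0$ only through its position among the visits. Its law changes only if a visit falls in $I_j$, which has probability $O(h)$. In that case two interval probabilities, both bounded below, change by at most $c_*\epsilon_x$. The divergence for the sample is at most $Cnhc_*^2\epsilon_x^2=Cc_*^2x$.

In both designs, all these laws lie in $\mathcal P_x$ and share the same $G$. At $(\tau_n(t^{(j)}),t^{(j)})$, the level $\tau^*$ under $\mathbb P_j$ exceeds its value under every other hypothesis by at least $(1-\bar\tau)c_*\epsilon_x$. This gives the lower bound $c\epsilon_x$.

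*The term $\Psi_x(u_n)$.* Write $u=u_n$. If $u<n^{-1/2}$, then $\Psi_x(u)\le\epsilon_x$ and we are done. Otherwise put
$$\Delta=\max\{(ux/n)^{1/2},\varrho_x(u)\},\qquad \delta=c_*\Delta/u,$$
and define $h$ by $u^{1-\theta}h^\beta=\Delta$. By (S.8), $h$ and $\delta$ are polynomially small. Moreover,
$$
N_h\Delta^2\le ux. \tag{S.11}
$$
This follows from $N_h\le n$ if the first term defining $\Delta$ is the larger, and from $N_h\le Nh=ux/\Delta^2$ otherwise.

Let $\chi$ be smooth and supported in $[1/2,1/u_1]$, with $0\le\chi\le1=\chi(1)$. Let $T_0$ have survival function $S_0$. Independently of it, attach independent variables $V_j,X_j,X_j'$ to each cell. Under $\mathbb P_0$, all are uniform on $(0,1)$. Under $\mathbb P_j$, only $X_j$ changes, to the distribution function $y+\delta u\chi(y/u)$.

Before absorption and for $s\in I_j$, set $Y(s)=X_j$ if $V_j\le\psi_j(s)$, and $Y(s)=X_j'$ otherwise. Outside the cells, use a further independent uniform variable. Then under $\mathbb P_j$,
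$$G_j(y\mid s)=y+\delta\psi_j(s)\,u\chi(y/u),\qquad 0\le y\le1.$$

To check (B), let $\Xi(\cdot,a)$ be the inverse of $y\mapsto y+a\chi(y)$. It is smooth in both arguments for small $a$, and is the identity outside $[1/2,1/u_1]$. We have
$$q_j(v\mid s)=u\,\Xi\{v/u,\delta\psi_j(s)\}.$$
Thus $\partial_vq_j=1+O(\delta)$, which gives (B1). The curve $q_j(v\mid\cdot)$ is constant unless $v\asymp u$. In that case its oscillation is $O(u\delta)$, and its $i$th derivative is $O(u\delta h^{-i})$ for $1\le i\le p+1$. Its Taylor polynomial of degree $\lceil\beta\rceil-1$ therefore has remainder at most
$$Cu\delta h^{-\beta}|s-t|^\beta=Cc_*u^{1-\theta}|s-t|^\beta.$$
This gives (B2), so all the laws belong to $\mathcal P_x$.

A subject's record involves $X_j$ only if a planned visit falls in $I_j$. This has probability at most $C\min(1,mh)$. The divergence between the two laws of $X_j$ is at most $\int\delta^2\chi'(y/u)^2dy\le C\delta^2u$. By (S.11), the divergence for the sample is at most $CN_h\delta^2u\le Cc_*^2x$.

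Finally, $\tau^*=u$ at $(\tau_n(t^{(j)}),t^{(j)})$ under every hypothesis. Under all but $\mathbb P_j$, the distribution $G(\cdot\mid t^{(j)})$ is uniform. If an estimate $a$ satisfies $|a-u|\le\delta u/4$, then $\chi(a/u)\ge1/2$ for large $n$, and so $G_j(a\mid t^{(j)})-u\ge\delta u/4$. No estimate has loss below $s_0\delta u/4$ under both $\mathbb P_j$ and another hypothesis. Since $\delta u\ge c_*\Psi_x(u)/2$, the two constructions together prove (iii). ∎

### S6. Proof of Theorem 4

The hypotheses imply (B) with $\beta=2$ and $\theta=0$. The constant $\kappa$ affects only the constant in (S.10). Write $\hat u=\hat\tau_n^*$.

(i) By Lemma 3, $\sqrt n\,\hat u\to(z+Z)_+/S(t)$ in distribution. Theorem 2(ii), (S.10) and (S.8) give $G(\hat Q\mid t)=\hat u+o_p(n^{-1/2})$. Applying $q(\cdot\mid t)$, which is differentiable at zero, proves the claim.

(ii) Put $\dot q=\partial_uq(u_n\mid t)$ and $v_n=\{u_n/(nh_n)\}^{1/2}$. Since $\sqrt n\,u_n\to\infty$,
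$$\hat u-u_n=O_p(n^{-1/2})=o_p(u_n),\qquad h/h_n\xrightarrow{p}1,\qquad u_nh_n^2\asymp v_n=o(u_n).$$
Case 1 of Section S3 therefore applies, and (S.7) gives $\|\hat P-q(\hat u\mid\cdot)\|=O_p(v_n)$. In particular, $\hat P>0$ on $W$ with probability tending to one.

Let $y=(s-t)/h$. Write the difference between $\hat P$ and the tangent to $q(\hat u\mid\cdot)$ at $t$ as $\hat a+\hat by$. Then $\hat a,\hat b=O_p(v_n)$. Integrating $\partial_t^2\partial_uq$ over the level shows that $\partial_t^2q(\hat u\mid s)=\partial_t^2q(u_n\mid t)+o_p(u_n)$ uniformly on $W$. Hence $\zeta(s)=G\{\hat P(s)\mid s\}$ satisfies, uniformly on $W$,
$$
\zeta(s)-\hat u=\dot q^{-1}\Big\{\hat a+\hat by-\frac{h^2y^2}2\,\partial_t^2q(u_n\mid t)\Big\}+o_p(v_n). \tag{S.12}
$$
Optimality of the intercept gives
$$
\sum_kK_k[1\{U_k<\zeta(t_k)\}-\hat u]\le0\le\sum_kK_k[1\{U_k\le\zeta(t_k)\}-\hat u]. \tag{S.13}
$$

Choose a nonrandom interval $V_0$ centered at $u_n$, whose length is $o(u_n)$ but of larger order than $n^{-1/2}+v_n$. It contains the range of $\zeta$ with probability tending to one. By Lemma 1, $D(I,V)=o_p(nh_nv_n)$ uniformly over $I\subset[t-2h_n,t+2h_n]$ and $V\subset V_0$.

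Split $W$ into $M$ equal pieces. By (S.12), on each piece $\zeta$ lies strictly between two random constants that differ by $O_p(v_n/M)+o_p(v_n)$. Bound the indicators in (S.13) using these constants, and apply (S.1) on each piece. Letting $n\to\infty$ and then $M\to\infty$ gives
$$
\sum_kK_k1\{U_k\le\zeta(t_k)\}=\sum_kK_k1(U_k\le u_n)+N\int_W\tilde K(\zeta-u_n)f+o_p(nh_nv_n),
$$
and the same holds with strict inequality on the left. Also $\sum_kK_k=N\int_W\tilde Kf+O_p\{(nh_n)^{1/2}\}$. Thus (S.13) yields
$$
\sum_kK_k\{1(U_k\le u_n)-u_n\}+N\int_W\tilde K(\zeta-\hat u)f=o_p(nh_nv_n).
$$

Dilation is continuous in $L_1$ and $K'\in L_1$. The kernels with bandwidths $h$ and $h_n$ therefore differ by a function of total variation $o_p(1)$. By (S.1) and Lemma 1, we may replace $h$ by $h_n$ in the sum.

Let $\xi_i$ be the sum of $K\{(t_k-t)/h_n\}\{1(U_k\le u_n)-u_n\}$ over the measurements of subject $i$. Substituting (S.12) and using the symmetry of $K$, we get
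$$
\hat a=\frac{h_n^2}2\,\partial_t^2q(u_n\mid t)\int y^2K(y)\,dy-\frac{\dot q}{Nh_nf(t)}\sum_i\xi_i+o_p(v_n).
$$
By Lemma 3 and the delta method,
$$
\hat Q-Q=\hat a+q(\hat u\mid t)-q(u_n\mid t)=\hat a+\frac{\dot q\,(1-u_n)}{nS(t)}\sum_i\phi_i+o_p(n^{-1/2}).
$$
Both remainders are $o_p(s_n)$.

For large $n$, a subject has at most one visit in the window. So $\xi_i$ is bounded and centered, and
$$E\xi_i^2\sim mh_nf(t)\,u_n(1-u_n)\int K^2.$$
Moreover, $\xi_i$ vanishes outside an event $E_n$ of probability $O(h_n)$. Hence $|E\phi_i\xi_i|\le\|\phi_i1_{E_n}\|_2\|\xi_i\|_2=o(\|\xi_i\|_2)$. Since $nh_nu_n\to\infty$, the Lindeberg theorem shows that the two standardized sums converge jointly to independent standard normal variables. The variances of the two terms add up to $s_n^2\{1+o(1)\}$, which proves (ii). ∎
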